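# ESTIMATING THE NETWORKS OF FINITELY MANY DISTINGUISHABLE CELL TYPES AT THE COMPLETE-DATA RATE UNDER UNKNOWN DROPOUT CURVES

Claude

*Autonomous unpublished manuscript*

Single-cell expression data hide both the type of each cell and the values behind its zeros. We study a mixture of Gaussian graphical models in which every gene has, in every cell type, its own unknown measurable dropout curve. Given the type and the true expression, genes drop out independently. We assume bounded means, well-conditioned precision matrices with bounded absolute row sums, and proportions and detection rates bounded below.

Suppose also that every gene has a strong edge and that any two networks differ by a well-conditioned 3 × 3 off-diagonal block. Then all precision matrices can be estimated entrywise at the rate $\sqrt{\log G/n}$ from $n$ cells and $G$ genes. This is the minimax rate for labelled data without dropout. The constant does not depend on the degrees, and the cells need not be separable into clusters. For bounded degrees, the same rate holds for the edge weights when genes may be isolated and types may differ only through marker genes. The estimators run in polynomial time when the constants in the assumptions are fixed.

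*Key words and phrases.* Gaussian graphical models, heterogeneity, minimax rate, nonignorable dropout, semiparametric mixture.

## 1. Introduction.

A Gaussian graphical model represents a gene network by the nonzero off-diagonal entries of a precision matrix. Two features of single-cell data obstruct its use. The cells belong to several unlabelled types, and whether a gene is recorded as zero depends on its unobserved expression. Wu and Luo (2022) combined both features in one model. Building on Miao, Ding and Geng (2016), they proved identifiability when the dropout curve of each gene is a probit function shared by all types. They left type-specific curves for future work.

Identifiability does not say how many cells are needed. With known labels and no dropout, $n$ cells determine each edge weight among $G$ genes to within order $\sqrt{\log G/n}$ (Cai, Liu and Luo (2011)). We ask whether this accuracy survives when the labels are hidden and no form is assumed for the dropout curves.

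For one homogeneous population, several tools are available. Conditional likelihoods can remove an unknown selection function (Liang and Qin (2000), Tang, Little and Raghunathan (2003)), and Yang, Ning and Liu (2018) used this device for graphical models with unspecified base measures. Li et al. (2023) identified self-censoring models under a completeness condition. Dai et al. (2024) showed that conditional independence can be tested after deleting zeros in the conditioning genes. Efficient algorithms exist for one Gaussian under known censoring (Bhattacharyya et al. (2025)) and under certain unknown truncation sets (Lee, Mehrotra and Zampetakis (2024)).

For heterogeneous populations, the high-dimensional guarantees we know of require complete observations. They cover discrete graphical mixtures (Anandkumar et al. (2012)), two Gaussians (Hardt and Price (2015)) and suitably initialized EM-type algorithms (Hao et al. (2018)). Tai and Aragam (2023) treated univariate Gaussian mixtures with a known censoring interval.

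These two lines of work do not combine directly. Conditional likelihood cancels the curves from one product, but not from a sum of products. Clustering first leaves a bias, since a fixed fraction of cells may be misclassified by every rule. Moreover, arbitrary measurable curves cannot be estimated uniformly in mean square. Our main step is to show that the model nevertheless has a Lipschitz inverse in a norm so weak that the empirical distribution converges in it at rate $n^{-1/2}$.

Under the boundedness and distinguishability conditions of Section 2.2, the contributions are the following. (1) We attain the complete-data rate for all Gaussian parameters and proportions, with no bound on degrees, if every gene has a strong edge. (2) For bounded degrees, we attain it for the edge weights while allowing isolated genes and tied networks. (3) Both estimators run in polynomial time for fixed constants, and the number of types can be selected from the data. (4) In the first setting, we construct asymptotically exact confidence intervals for edges when the maximum degree $d$ satisfies $d\log(Gn)=o(\sqrt n)$.

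## 2. Method.

### 2.1. *Modeling heterogeneity and zero inflation.*

We observe $n$ independent copies of $X=(X_1,\dots,X_G)$, where $G\ge2$. A cell has a type $Z\in\{1,\dots,K\}$ and a true log-expression vector $\theta$, with

$$
\mathbb P(Z=k)=\pi_k,\qquad \theta\mid Z=k\sim \mathrm N(\mu_k,\Sigma_k),\qquad \Omega_k=\Sigma_k^{-1}. \tag{1}
$$

Given $Z=k$ and $\theta$, independently over genes,

$$
X_g=\begin{cases}e^{\theta_g}&\text{with probability }q_{kg}(\theta_g),\\ 0&\text{otherwise.}\end{cases}\tag{2}
$$

The $KG$ detection curves $q_{kg}:\mathbb R\to[0,1]$ are unknown and merely measurable. They may be discontinuous or nonmonotone, and they may vanish on intervals. The model of Wu and Luo (2022) is the case $q_{kg}(s)=1-\Phi(\lambda_{g0}+\lambda_{g1}s)$. Tobit censoring is the case of an indicator of a half-line.

### 2.2. *Conditions.*

Fix a known integer $M\ge2$, and write $\sigma_r$ for the $r$th largest singular value.

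**(C1)** For all $k$ and $g$,

$$
\pi_k\ge\tfrac1M,\quad |\mu_{kg}|\le M,\quad \lambda_{\min}(\Omega_k)\ge\tfrac1M,\quad \sum_j|\Omega_{k,gj}|\le M,\quad \mathbb P(X_g>0\mid Z=k)\ge\tfrac1M .
$$

**(C2)** For each $k\ne l$, there are disjoint sets $U,V$ of three genes each such that $\sigma_3\{(\Omega_k-\Omega_l)_{UV}\}\ge1/M$.

**(C3)** For all $k$ and $g$, $\max_{j\ne g}|\Omega_{k,gj}|\ge1/M$.

Condition (C1) implies that $K\le M$ and that all eigenvalues lie in $[1/M,M]$. Condition (C2) holds, for example, if two networks differ on exactly three disjoint edges, by at least $1/M$ on each. The means may all be equal. The simulation design of Wu and Luo (2022) satisfies (C2): take one differing edge from each of its first three modules.

Types can also be distinguished by markers. The *baseline law* of gene $g$ in type $k$ has density proportional to

$$
q_{kg}(s)\exp\{(\Omega_k\mu_k)_g\,s-\Omega_{k,gg}s^2/2\}.
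$$

It is the law of $\log X_g$ given detection, with the other genes held at $\theta_{-g}=0$. Call $g$ a *marker* for $k,l$ if the distribution functions of its two baseline laws differ somewhere by at least $1/M$.

**(C4)** All $K$ graphs have maximum degree at most a known $d$. Each pair $k\ne l$ either satisfies the requirement in (C2) or has at least $2K^2+2d+1$ markers.

### 2.3. *Main results.*

For $0<\alpha\le1/2$, put $\varepsilon=\{\log(G/\alpha)/n\}^{1/2}$. Let $\|\cdot\|_{\max}$ denote the largest absolute entry. We take $K$ as known until Section 3.4, and measure running time in real arithmetic operations. Proofs are in the Supplementary Material.

**THEOREM 2.1 (All parameters, unrestricted degree).** *There are constants $c,C>0$, depending only on $M$, and an estimator computable in time $(Gn)^C$ with the following property. Suppose (C1)–(C3) hold and $\varepsilon\le c$. Then, with probability at least $1-\alpha$, after one relabelling of the types,*

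$$
\max_k\Big\{|\hat\pi_k-\pi_k|+\|\hat\mu_k-\mu_k\|_{\max}+\|\hat\Sigma_k-\Sigma_k\|_{\max}+\|\hat\Omega_k-\Omega_k\|_{\max}\Big\}\le C\varepsilon .
$$

**THEOREM 2.2 (Isolated genes and tied networks).** *There are constants $c,C>0$, depending only on $M$ and $d$, and an estimator computable in time $(Gn)^C$ with the following property. Suppose (C1) and (C4) hold and $\varepsilon\le c$. Then, with probability at least $1-\alpha$, after one relabelling of the types,*

$$
\max_k\max_{g\ne j}|\hat\Omega_{k,gj}-\Omega_{k,gj}|\le C\varepsilon .
$$

Both bounds are uniform over all curves allowed by the conditions. Section 4 shows that the rate cannot be improved even if $Z$ and $\theta$ are observed. From now on, $c$ and $C$ denote constants with the dependence stated in the relevant theorem. Their values may change between occurrences.

### 2.4. *Local and global networks.*

We use only sets $S$ of between two and $m$ genes.

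- For Theorem 2.1, set $L=150M^{10}$ and $m=2L+4$.
- For Theorem 2.2, set $L_0=M^2(M^2+d+3)$, $L=(Md+1)(L_0+2)$ and $m=3L$.

Choose a window $D=[-B,B]$, with $B\ge1$, outside which every Gaussian marginal and every baseline law has mass at most $1/(4M)$. The value of $B$ can depend on $M$ alone. Indeed, (C1) gives $|(\Omega_k\mu_k)_g|\le M^2$ and bounds the integral of $q_{kg}$ over a fixed interval from below.

The *local precision matrix* on $S$ is $\Omega_k^S=(\Sigma_{k,SS})^{-1}$. Denote its off-diagonal entries by $a_{k,gj}$ and its diagonal entries by $\omega_{kg}$. Put $b_k=\Omega_k^S\mu_{k,S}$ and

$$
Q_k(x)=-\sum_{g<j}a_{k,gj}x_gx_j,\qquad h_{kg}(s)=N_{kg}^{-1}q_{kg}(s)e^{b_{kg}s-\omega_{kg}s^2/2},
$$

where $N_{kg}$ makes $h_{kg}$ a probability density on $D$.

Let $\nu_S$ be the subprobability law of $\log X_S$ on the event that all genes of $S$ are detected with log-values in $D$. Writing $\phi_{k,S}$ for the Gaussian density of $\theta_S$ in type $k$, the density of $\nu_S$ is

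$$
\sum_k w_k e^{Q_k(x)}\prod_{g\in S}h_{kg}(x_g),\qquad w_k=\pi_k\phi_{k,S}(0)\prod_{g\in S}N_{kg}. \tag{3}
$$

Integrating $\theta_g$ out of the Gaussian shows that $\nu_{S\setminus g}$ has density

$$
\sum_k w_k\exp\{Q_k(x)|_{x_g=0}+R_{kg}(x_{-g})\}\prod_{j\ne g}h_{kj}(x_j), \tag{4}
$$

where

$$
R_{kg}=\gamma_{kg}-\beta_{kg}z+\kappa_{kg}z^2/2,\qquad z=\sum_{j\ne g}a_{k,gj}x_j. \tag{5}
$$

With the subscripts $kg$ omitted, the coefficients are

$$
\kappa=1/\omega,\qquad\beta=b/\omega,\qquad\gamma=\tfrac12\log(2\pi/\omega)+b^2/(2\omega)-\log N. \tag{6}
$$

### 2.5. *A Lipschitz inverse.*

For a finite signed measure $\nu$ on $D^S$, define the Cramér–von Mises norm

$$
\|\nu\|^2=\int_{[-B,B+1]^S}\nu\{x:x\le t\}^2\,dt .
$$

Give the Sobolev space $H^1(D)$ the squared norm $\psi(B)^2+\int_D(\psi')^2$. Integration by parts shows that $\|\nu\|$ is the norm in the dual $\mathcal H_S$ of its $S$-fold Hilbert tensor product. Consequently:

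- point masses have bounded norm;
- $\|\nu\otimes\nu'\|=\|\nu\|\|\nu'\|$;
- multiplication by a smooth function $\psi$ has operator norm at most $C\|\psi\|_{C^m}$, by the Leibniz rule.

We use two versions of a forward map $F$. In the *edge version*, for Theorem 2.2, the parameter is $u=(w,a,h)$ and $F(u)$ is the sum in (3). In the *full version*, for Theorem 2.1, the parameter is $u=(w,a,h,R)$ and $F(u)$ lists (3) and all the sums (4).

The parameter ranges over an affine Hilbert space. The coordinates $w$ and $a$ are free, each $R_{kg}$ is any polynomial of degree at most two, and each $h_{kg}\in\mathcal H_{\{g\}}$ has total mass one. By the properties above, $F$ is smooth, with first and second derivatives bounded on bounded sets.

Call $u$ *admissible* if $w_k\in[1/H,H]$, $|a_{k,gj}|\le H$, and each $h_{kg}$ is a probability density bounded by $H$. In the full version we also require (5), with $|\beta|,|\gamma|\le H$ and $\kappa\in[1/H,H]$. By (C1), we can choose $H=H(M,m)$ so that every true local parameter is admissible even with $H-1$ in place of $H$. The admissible set is compact, by the Arzelà–Ascoli theorem applied to distribution functions.

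We measure the separation of components $k$ and $l$ in two ways.

- Let $r_{kl}$ be the maximum of $\sigma_3\{(a_k-a_l)_{UV}\}$ over disjoint triples $U,V\subset S$.
- Let $h_{kj}^{g,s}$ be the density proportional to $h_{kj}(x)e^{-a_{k,gj}sx}$. Take the $(2K^2)$th largest of the distances $\|h_{kj}^{g,s}-h_{lj}^{g,s}\|$, $j\ne g$. Let $t_{kl}$ be the minimum of this number over $g\in S$ and $s\in D$.

Either quantity is set to zero if $S$ is too small. Define $\operatorname{sep}(u)=\min_{k\ne l}r_{kl}$ in the full version and $\operatorname{sep}(u)=\min_{k\ne l}\max(r_{kl},t_{kl})$ in the edge version. For $K=1$, set $\operatorname{sep}(u)=1$. This function is continuous on the admissible set.

**THEOREM 2.3 (Stability).** *In either version, for each $\delta>0$ there is $c_\delta>0$, depending on $M,m,\delta$, such that every admissible $u$ with $\operatorname{sep}(u)\ge\delta$ satisfies the following.*

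1. *$\|DF(u)v\|\ge c_\delta\|v\|$ for every tangent vector $v$.*
2. *$\|F(u)-F(u')\|\ge c_\delta\|u-u'\|$ for every admissible $u'$ with $K$ components, suitably relabelled.*
3. *$\|F(u)-F(u')\|\ge c_\delta$ for every admissible $u'$ with fewer components.*

The unknown functions and the data are measured here in the same weak norm. This is why no smoothness of the curves is needed.

## 3. Inference.

### 3.1. *Local estimation.*

Let $\hat F$ consist of the empirical versions of the measures in $F$. Set $\delta=1/(2M)$ in the full version and $\delta=(32M^3H)^{-1/2}$ in the edge version. Steps 1 and 2 are run for each set $S$.

1. **(Pilot)** Put $N=\lceil\log n\rceil$. Consider the admissible parameters whose scalars $w,a,\beta,\gamma,\kappa$ lie on a grid of mesh $1/N$, and whose densities are constant on $N$ equal bins with bin masses in $N^{-1}\mathbb Z$. Let $u_0$ minimize $\|F(u)-\hat F\|$ among them. *Accept* $S$ if $\operatorname{sep}(u_0)\ge\delta/2$.

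2. **(Refinement)** Let $\mathcal V_n$ be the space of tangent vectors whose function coordinates are constant on $n$ equal bins. For accepted $S$, let $J$ be $DF(u_0)$ restricted to $\mathcal V_n$, with least-squares inverse $J^+$. Run $\lceil\log_2n\rceil$ iterations of
$$u_{r+1}=u_r+J^+\{\hat F-F(u_r)\},$$
and call the result $\hat u^S$.

3. **(Anchor)** Find a set $\hat S_0$ of between two and $L$ genes, all of whose supersets of size at most $m$ are accepted.

If a step cannot be carried out, the estimator returns an arbitrary value.

### 3.2. *Assembling the networks.*

For Theorem 2.1, continue as follows. The assembly for Theorem 2.2 is given in Section S5.

4. **(Labels)** Proceed upward from $\hat S_0$. For $S\supsetneq\hat S_0$, choose $g\in S\setminus\hat S_0$, and pad the networks fitted on $S\setminus g$ with zeros. Give each component $\hat a$ fitted on $S$ the label $l$ that minimizes $\max_{U,V}\sigma_2\{(\hat a-\hat a_l^{S\setminus g})_{UV}\}$, the maximum being over disjoint triples.

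5. **(Gaussian parameters)** For each type $k$ and genes $g\le j$, choose $S\supset\hat S_0\cup\{g,j\}$ to maximize $\min_{p\in S}\|\hat a_{k,p\cdot}\|_2$. For $p\in S$, read $(\gamma,\beta,\kappa)$ from the quadratic
$$t\mapsto\hat R_{kp}\big(t\,\hat a_{k,p\cdot}/\|\hat a_{k,p\cdot}\|_2^2\big).$$
Equation (6) then gives $\omega_{kp}$, $b_{kp}$ and $N_{kp}$. Matrix inversion gives $\hat\Sigma_{k,gj}$ and $\hat\mu_{kg}$, and (3) gives $\hat\pi_k$. If a quantity is estimated more than once, keep any one value.

6. **(Inversion)** Let column $j$ of $\hat\Omega_k$ minimize $\|\hat\Sigma_kv-e_j\|_{\max}$ subject to $\|v\|_1\le M$. This linear program is a variant of that of Cai, Liu and Luo (2011).

### 3.3. *Graph structure inference.*

Suppose every nonzero edge weight has magnitude at least $\tau\le1$. Under either theorem, thresholding at $\tau/2$ recovers all $K$ signed graphs with probability at least $1-\alpha$ once

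$$n\ge C\tau^{-2}\log(G/\alpha).$$

In particular, it finds all edges whose partial correlations change sign between types.

### 3.4. *The choice of the cell-type number.*

Let $\hat K\le M$ be the smallest number of components for which every pilot residual is at most $(\varepsilon+1/\log n)^{1/2}$. Then $\hat K=K$ on the event on which the relevant theorem is proved; see Section S3. Both theorems therefore hold with $K$ unknown.

### 3.5. *Confidence intervals and differential edges.*

**THEOREM 3.1 (Asymptotic normality).** *Assume (C1)–(C3) with $M$ fixed. Suppose the degrees are at most a known $d$, where $d\log(Gn)=o(\sqrt n)$. For any type $k$ and genes $g\ne j$, one can compute from $2n$ cells an estimate $\tilde\Omega_{k,gj}$ and a number $\hat s=O_{\mathbb P}(1)$ such that, under the labelling of Theorem 2.1,*

$$
\sqrt n\,(\tilde\Omega_{k,gj}-\Omega_{k,gj})/\hat s\ \longrightarrow\ \mathrm N(0,1)
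$$

*in distribution, uniformly over the model class. The same holds for a difference $\Omega_{k,gj}-\Omega_{l,gj}$ with $k\ne l$.*

For $G\ge n$, this is the sparsity requirement familiar from complete data (Ren et al. (2015)).

## 4. Optimality and the role of the conditions.

### 4.1. *The rate.*

Let $M\ge8K$, $G\ge16$ and $n\ge\log G$, and reveal both $Z$ and $\theta$. Take equal proportions, zero means and no dropout. Let each $\Omega_k$ have unit diagonal and weight $1/8$ on the edges of the path $1,2,\dots,G$, except that the edges $(1,2),(3,4),(5,6)$ have weight $(1+k/K)/8$.

For each $j=7,\dots,G-1$, form one model by adding $\tau=c\sqrt{\log G/n}\le1/(8K)$ to the edge $(j,j+1)$ of $\Omega_1$. These models satisfy (C1)–(C4) with $d=2$. Any two are at distance at least $\tau$ under every relabelling, and their Kullback–Leibler divergence is at most $Cn\tau^2$. For small $c$, Fano's inequality shows that every estimator errs by at least $\tau/2$ with probability at least $1/2$ in one of them. The rate in both theorems is therefore minimax.

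### 4.2. *Blocks of size two do not suffice in Theorem 2.1.*

Let $G=5$, and let $\theta_{-1}\sim\mathrm N(0,I_4)$ in both of two types. In type $k$, let $\theta_1\mid\theta_{-1}\sim\mathrm N(v_k^\top\theta_{-1},1)$, where $v_1=(1,1,1,1)$ and $v_2=(1,-1,1,-1)$. All edge weights are $\pm1$. The block of $\Omega_1-\Omega_2$ on $\{2,3\}\times\{4,5\}$ has both singular values equal to 2.

Let only gene 1 drop out, with constant detection probabilities $q_1,q_2$. The observed law depends on these and on $\pi$ only through $\pi_1q_1$ and $\pi_2q_2$. Thus $(\pi_1,q_1,q_2)=(\frac12,\frac12,\frac12)$ and $(\frac14,1,\frac13)$ cannot be distinguished.

### 4.3. *Condition (C3) cannot be dropped from Theorem 2.1.*

Suppose a gene is isolated in some type, with law $\mathrm N(0,1)$ and curve $q=\frac12 1_{[-1,1]}$. Replacing these by $\mathrm N(0,2)$ and $\sqrt2e^{-s^2/4}q(s)$ leaves the observed law unchanged. This is why Theorem 2.2 concerns only edge weights.

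## 5. Discussion.

Within the classes considered, hidden labels and arbitrary type-specific dropout curves together cost only a constant factor in the number of cells. A parametric dropout link is not needed to attain the complete-data rate.

The results are theoretical. The constants in the error bounds come from compactness and are not explicit. The exponent of the running time is large, so the procedure is not a practical algorithm as it stands. Good dependence on $K$ and on the detection rate remains open. We have also assumed Gaussian components and conditionally independent dropouts. A continuous cell-specific capture efficiency falls outside this model.

## SUPPLEMENTARY MATERIAL

### S1. Two independence lemmas.

Call a function *separable* if it is a finite sum of products of measurable real functions of one variable.

**LEMMA S1.** *Let $Q_1,\dots,Q_N$ be distinct quadratic forms without square terms, and let $V_1,\dots,V_N$ be separable. If $\sum_ie^{Q_i}V_i=0$ almost everywhere on $D^S$, then each $V_i=0$ almost everywhere.*

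*Proof.* We use induction on $|S|$. For one variable, $N=1$ and the claim is immediate.

Otherwise write $x=(s,y)$. Each $Q_i$ equals $s\ell(y)+Q_i(0,y)$ for a linear form $\ell$. Let $\ell_1,\dots,\ell_A$ be the distinct linear forms that occur. Write $V_i=\sum_{p=1}^Pf_p(s)V_{ip}(y)$, with the $f_p$ linearly independent modulo null functions and the $V_{ip}$ separable. The identity becomes

$$
\sum_{a,p}e^{s\ell_a(y)}f_p(s)v_{ap}(y)=0, \tag{7}
$$

where $v_{ap}$ is the sum of $e^{Q_i(0,y)}V_{ip}(y)$ over the indices $i$ with linear form $\ell_a$.

Choose points $s_1,\dots,s_{AP}$ with three properties.

- Equation (7) holds at each $s_r$ for almost every $y$.
- The linear forms $\sum_rs_r\ell_{\tau(r)}$ are distinct for distinct maps $\tau:\{1,\dots,AP\}\to\{1,\dots,A\}$.
- The matrix $(f_p(s_r))$ is invertible on each of the $A$ consecutive blocks of $P$ points.

The first two properties exclude only null sets. The third holds on a set of positive measure, by linear independence. Hence such points exist.

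At these points, (7) is a square linear system for the $v_{ap}(y)$. By Laplace expansion, its determinant is

$$
\sum_\tau\pm\Big\{\prod_a\det\big(f_p(s_r)\big)_{r\in\tau^{-1}(a),\,p\le P}\Big\}\exp\Big\{\sum_rs_r\ell_{\tau(r)}(y)\Big\},
$$

where $\tau$ takes each value $P$ times. The exponents are distinct and at least one coefficient is nonzero. The determinant is thus a nonzero analytic function of $y$, so every $v_{ap}$ vanishes almost everywhere. For fixed $a$, the forms $Q_i(0,\cdot)$ are distinct. The induction hypothesis gives $V_{ip}=0$. ∎

The next lemma uses Kruskal's theorem in the manner of Allman, Matias and Rhodes (2009).

**LEMMA S2.** *Consider $K'\le K$ products $\prod_jh_{kj}$ of bounded probability densities, any two of which differ in at least $2K^2$ factors.*

*(a) Avoiding any two prescribed coordinates, one can assign to each pair $\{k,l\}$ three coordinates at which they differ, using no coordinate twice. At each assigned coordinate $j$, and for either ordering of the pair, there is a bounded $\lambda$ with $\int\lambda h_{kj}=1$ and $\int\lambda h_{lj}=0$.*

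*(b) The products are linearly independent. A combination of them with positive weights has no representation using fewer than $K'$ product densities. Its representation using $K'$ is unique up to order.*

*Proof.* A greedy assignment works because $3K(K-1)/2+2\le2K^2$. Two distinct probability densities are linearly independent, which gives $\lambda$.

For (b), the case $K'=1$ is immediate. Otherwise, partition the coordinates into three groups, each containing one assigned coordinate of every pair. Within a group, the product over $l\ne k$ of the functions $\lambda$ has integral one against component $k$ and zero against the others. So the $K'$ factors in each group are linearly independent. A three-way sum of $K'$ rank-one tensors with independent factors in each mode has rank $K'$ and a unique decomposition (Kruskal (1977)). Normalization of the densities fixes the scales. ∎

### S2. Proof of Theorem 2.3.

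Fix an admissible $u$ with $\operatorname{sep}(u)>0$. Parts A–C concern (3), and Part D adds (4).

**A. Injectivity.** Suppose an admissible $u'$ with at most $K$ components gives the same sum (3). By Lemma S1, for each form $Q$, the terms of $u$ and of $u'$ with that form have the same sum. If $Q_k=Q_l$, then $r_{kl}=0$ and so $t_{kl}>0$. Taking $s=0$ in the definition of $t_{kl}$ shows that Lemma S2 applies to each group of components with a common form. Thus $u'$ has at least as many components as $u$ for each form. The counts must then be equal, and $(w,a,h)=(w',a',h')$ after relabelling.

**B. Inverting the derivative up to a compact term.** For a tangent vector $v=(\dot w,\dot a,\dot h)$,

$$
DF(u)v=\sum_le^{Q_l}\Big\{(\dot w_l+w_l\dot Q_l)\prod_jh_{lj}+w_l\sum_g\dot h_{lg}\prod_{j\ne g}h_{lj}\Big\}. \tag{8}
$$

Products are understood as tensor products when $\dot h$ is not a function.

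Fix $g$, and write $x=(s,y)$ with $s=x_g$. We claim that, for every $s\in D$, the $K$ functions

$$
f_{l,s}(y)=w_le^{Q_l(s,y)}\prod_{j\ne g}h_{lj}(y_j)
$$

are linearly independent. Each is a positive multiple of $e^{Q_l(0,y)}\prod_{j\ne g}h_{lj}^{g,s}(y_j)$. By Lemma S1, it suffices to consider components with a common form $Q_l(0,\cdot)$. For two such components, $a_k-a_l$ is supported on row and column $g$. Hence $r_{kl}=0$ and $t_{kl}>0$, and Lemma S2(b) proves the claim.

Let $p(y)$ be the vector of monomials up to a given degree, and let $P(s)$ be the matrix with columns $\int p(y)f_{l,s}(y)\,dy$. For each $s$, this matrix has full column rank once the degree is large enough. Full rank is an open condition and $D$ is compact, so one degree works for all $s$. The components $\psi_k(s,y)$ of $\{P(s)^\top P(s)\}^{-1}P(s)^\top p(y)$ are then smooth, and

$$
\int\psi_k(s,y)f_{l,s}(y)\,dy=1\{k=l\}\qquad(s\in D).
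$$

Define bounded operators $\Lambda_{kg}:\mathcal H_S\to\mathcal H_{\{g\}}$ by $\langle\Lambda_{kg}\nu,\chi\rangle=\langle\nu,\chi(s)\psi_k(s,y)\rangle$. Apply $\Lambda_{kg}$ to (8). The terms containing some $\dot h_{lg}$ contribute exactly $\dot h_{kg}$. Every other term contains an unchanged factor $h_{lg}$. Therefore

$$
\dot h_{kg}=\Lambda_{kg}DF(u)v-\sum_l\rho_{kgl}\,h_{lg}, \tag{9}
$$

where

$$
\rho_{kgl}(s)=\Big\langle\{\dot w_l+w_l\dot Q_l(s,\cdot)\}\prod_{j\ne g}h_{lj}+w_l\sum_{j\ne g}\dot h_{lj}\prod_{i\ne g,j}h_{li},\ \ \psi_k(s,\cdot)e^{Q_l(s,\cdot)}\Big\rangle .
$$

The variable $s$ enters this expression only through smooth functions. Hence $\|\rho_{kgl}\|_{C^1(D)}\le C_u\|v\|$.

**C. The derivative is bounded below.** We follow the compactness argument of Peetre (1961). Suppose $\|v_r\|=1$ and $DF(u)v_r\to0$. Along a subsequence, the finite-dimensional coordinates converge, and the functions $\rho_{kgl}$ converge uniformly by the Arzelà–Ascoli theorem. By (9), $v_r$ converges in norm to a unit vector $v$ with $DF(u)v=0$. Equation (9) also shows that the coordinates $\dot h_{kg}$ of $v$ are bounded functions.

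Lemma S1 now applies to (8). The expressions in braces sum to zero within each group of components having a common $Q$.

Fix a component $k$ and genes $g\ne j$. Apply Lemma S2(a) to the group of $k$, avoiding $g$ and $j$. For each other $l$ in the group, integrate the three coordinates assigned to $\{k,l\}$ against their functions $\lambda$. Integrate all remaining coordinates except $g,j$ against 1.

After expanding $\dot Q_l$, every term belonging to $l\ne k$ differs from $\prod_ih_{li}$ in at most two factors. All these terms therefore vanish. The terms belonging to $k$ leave an identity

$$
w_k\dot a_{k,gj}\,x_gx_j\,h_{kg}(x_g)h_{kj}(x_j)=f_1(x_g)h_{kj}(x_j)+h_{kg}(x_g)f_2(x_j)
$$

for some functions $f_1,f_2$. Divide by the two densities on the product set where they are positive. A mixed second difference gives $\dot a_{k,gj}(x_g-x_g')(x_j-x_j')=0$ on a set of positive measure. Thus $\dot a_k=0$.

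With $\dot a_k=0$, repeat the integration and also integrate out $x_j$. This shows that $\dot h_{kg}$ is a multiple of $h_{kg}$. Its total mass is zero, so $\dot h_{kg}=0$. Lemma S2(b) then gives $\dot w=0$, contradicting $\|v\|=1$.

**D. The full version.** Pad the off-diagonal network of term $k$ in (4) with a zero row and column at $g$. By (5), off the diagonal it equals

$$
a_k-\kappa_{kg}\zeta\zeta^\top,\qquad \zeta_j=a_{k,gj}\ \ (j\ne g),\quad \zeta_g=1/\kappa_{kg}. \tag{10}
$$

Since $r_{kl}>0$, two rank-one changes cannot make the networks of $k$ and $l$ equal. This holds whatever admissible values of $\kappa$ are used for each.

Suppose $F(u)=F(u')$. Part A matches $(w,a,h)$. By the preceding observation and Lemma S1, term $k$ of (4) for $u$ can cancel only term $k$ for $u'$. Hence $R_{kg}=R'_{kg}$ on a set of positive measure, and so as polynomials.

The argument of Part C also extends, since $\dot R$ is finite-dimensional. For the limiting vector, Part C gives $(\dot w,\dot a,\dot h)=0$. Lemma S1 applied to the derivative of (4) then gives $\dot R_{kg}\prod_{j\ne g}h_{kj}=0$ almost everywhere. Thus $\dot R=0$.

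**E. Uniformity.** The admissible parameters with $\operatorname{sep}\ge\delta$ form a compact set, and $DF$ is continuous in operator norm. This proves assertion 1. Assertion 3 follows from Part A and compactness.

If assertion 2 failed, there would be sequences $u_r,u_r'$ for which $\|F(u_r)-F(u'_r)\|$, divided by their distance up to relabelling, tends to zero. Pass to convergent subsequences. By injectivity, the limits are equal to the same $u$ after relabelling. Then

$$F(u_r)-F(u'_r)=DF(u)(u_r-u'_r)+o(\|u_r-u'_r\|),$$

which contradicts assertion 1. ∎

### S3. Accuracy of the local fits.

Each empirical measure is an average of independent, uniformly bounded elements of a Hilbert space. Its expected error is at most $C/\sqrt n$. The bounded-differences inequality and a union bound over at most $(G+1)^m$ sets give an event of probability at least $1-\alpha$ on which

$$
\|\hat F-F(u^S)\|\le C\varepsilon\quad\text{for every }S,
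$$

where $u^S$ is the true local parameter. We work on this event. The requirement $\varepsilon\le c$ makes both $\varepsilon$ and $1/\log n$ as small as needed.

*The pilot.* Round each true distribution function, at the $N$ bin endpoints, to the nearest multiple of $1/N$. The resulting step density is bounded by $H$ and lies within $C/N$ of the true density in our norm. The pilot residual is therefore at most $C(\varepsilon+1/\log n)$.

If either $u_0$ or $u^S$ has separation at least $\delta/2$, Theorem 2.3 gives $\|u_0-u^S\|\le C(\varepsilon+1/\log n)$ after relabelling. Uniform continuity of $\operatorname{sep}$ yields

$$
\operatorname{sep}(u^S)\ge\delta\ \Longrightarrow\ S\text{ is accepted}\ \Longrightarrow\ \operatorname{sep}(u^S)\ge\delta/4. \tag{11}
$$

*The refinement.* Let $S$ be accepted, so that $\|J^+\|\le C$. Averaging $u^S-u_0$ over the $n$ bins gives $u_*\in u_0+\mathcal V_n$ with $\|u_*-u^S\|\le C/n$. For $e_r=u_r-u_*$,

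$$
e_{r+1}=J^+\{\hat F-F(u_*)\}-J^+\{F(u_r)-F(u_*)-Je_r\}.
$$

On a ball of fixed radius about $u_0$, we have $\|J^+\|\,\|DF-DF(u_0)\|\le1/2$. Within that ball, $\|e_{r+1}\|\le\|e_r\|/2+C\varepsilon$. Since $\|e_0\|$ and $\varepsilon$ are small, all iterates remain in the ball by induction. Hence, up to relabelling,

$$
\|\hat u^S-u^S\|\le C\varepsilon\quad\text{for every accepted }S. \tag{12}
$$

*The number of types.* Sections S4 and S5 exhibit a set with $\operatorname{sep}(u^S)\ge\delta$. On this set, every fit with fewer than $K$ components has residual at least $c_\delta-C\varepsilon$. With $K$ components, all residuals are at most $C(\varepsilon+1/\log n)$. The threshold of Section 3.4 lies between these bounds, so $\hat K=K$.

*Running time.* There are at most $4^N$ grid choices for each density, so the pilot grid has size $n^{O(1)}$. Each refinement solves a least-squares problem in $O(n)$ unknowns. The step functions involved have polynomially bounded heights, because their norms are bounded. All integrals have fixed dimension, so quadrature attains any inverse-polynomial accuracy in polynomial time. Such errors are absorbed in the bounds above. The remaining steps enumerate sets of bounded size or solve linear programs.

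### S4. Proof of Theorem 2.1.

*An anchor exists.* Put $\eta=1/(48M^7)$. For each pair $k,l$, include in $S_0$ the sets $U,V$ from (C2). Include also every gene joined to $U$ by a weight exceeding $\eta$ in magnitude, in type $k$ or $l$. A row has at most $M/\eta$ such entries, so $|S_0|\le L$. If $K=1$, take any two genes.

For $S\supset S_0$ and $\Omega\in\{\Omega_k,\Omega_l\}$, the Schur complement formula gives

$$
\|(\Omega^S-\Omega_{SS})_{UV}\|_{\rm op}=\|\Omega_{US^c}(\Omega_{S^cS^c})^{-1}\Omega_{S^cV}\|_{\rm op}\le(3\eta M)^{1/2}M^2=\frac1{4M}.
$$

Thus $\operatorname{sep}(u^S)\ge\delta$ for every such $S$. By (11), Step 3 succeeds. The set $\hat S_0$ need not equal $S_0$; we use only that its supersets are accepted.

*The labels agree.* By (10), the padded network $a_l^{S\setminus g}$ differs from $a_l^S$, off the diagonal, by a rank-one matrix. By (12), the criterion in Step 4 is at most $C\varepsilon$ for the correct label. For any other label it is at least $\delta/4-C\varepsilon$. This follows from (11) and the inequality $\sigma_2(A+E)\ge\sigma_3(A)$ for $E$ of rank one. All supersets of $\hat S_0$ therefore receive a common labelling.

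*The Gaussian parameters are accurate.* Fix a type and omit its index. By (C3), each gene $p$ has a gene $j\ne p$ with $|\Omega_{pj}|\ge1/M$. From $(\Sigma\Omega)_{pj}=0$,

$$
M^{-2}\le\Sigma_{pp}|\Omega_{pj}|\le M\max_{i\ne p}|\Sigma_{pi}|.
$$

So $p$ has a *partner* $i\ne p$ with $|\Sigma_{pi}|\ge M^{-3}$. This relation is symmetric. If $S$ contains both genes, then $(\Omega^S\Sigma_{SS})_{pi}=0$ and the Cauchy–Schwarz inequality give

$$
M^{-4}\le\omega_p|\Sigma_{pi}|\le M\|a_{p\cdot}\|_2 .
$$

Add one partner for each gene of $\hat S_0\cup\{g,j\}$. The resulting set has at most $m$ genes, and all its rows satisfy $\|a_{p\cdot}\|_2\ge M^{-5}$. By (12), the true rows on the set selected in Step 5 have norm at least $M^{-5}/2$.

The formulas of Step 5 are therefore smooth functions of $u$, with bounded first and second derivatives on a neighbourhood of $u^S$ of fixed radius. At $u^S$ they return the true values. The bounds for $\pi$, $\mu$ and $\Sigma$ follow from (12).

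*The inversion is accurate.* The true column $\Omega e_j$ is feasible in Step 6. Hence the solution $v$ satisfies $\|\hat\Sigma v-e_j\|_{\max}\le M\|\hat\Sigma-\Sigma\|_{\max}$. Since $v-\Omega e_j=\Omega(\Sigma v-e_j)$,

$$
\|v-\Omega e_j\|_{\max}\le2M^2\|\hat\Sigma-\Sigma\|_{\max}\le C\varepsilon .\qquad∎
$$

### S5. Proof of Theorem 2.2.

For a set $T$ of genes, let $\bar T$ consist of $T$ and all its neighbours in the $K$ graphs. Then $|\bar T|\le(Md+1)|T|$. If $S\supset\bar T$ and $g\in T$, the conditional law of $\theta_g$ given $\theta_{S\setminus g}$ is, in each type, its full conditional law. Consequently $a_{k,gj}=\Omega_{k,gj}$, and $h_{kg}$ is the baseline law conditioned on $D$.

*An anchor exists.* For each pair of types, include in $T_0$ either the sets $U,V$ or $2K^2+2d+1$ markers. If $K=1$, take any two genes. Then $|T_0|\le L_0$. Let $S\supset\bar T_0$. A pair of the first kind has $r_{kl}\ge1/M\ge\delta$.

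Now consider a pair of the second kind. After conditioning on $D$, the two distribution functions of a marker still differ somewhere by at least $1/(2M)$. Their difference is $H$-Lipschitz and vanishes at both ends of $D$. It is thus at least $1/(4M)$ in magnitude on an interval of length $1/(2MH)$, which gives $\|h_{kj}-h_{lj}\|\ge\delta$.

For any $g\in S$, at most $2d+1$ of the markers equal $g$ or are adjacent to it in type $k$ or $l$. The other markers are unaffected by the tilt in the definition of $t_{kl}$. Hence $t_{kl}\ge\delta$. By (11), Step 3 succeeds.

*Estimating the global quantities.* For $|T|\le L_0+2$, define the *signature* of type $k$ on $T$ to consist of its global edge weights within $T$ and its baseline densities on $D$ for the genes of $T$. Compare lists of $K$ signatures by the largest componentwise distance under the best matching. Each fit on $S\supset\hat S_0\cup T$ yields, by restriction, a candidate list $\ell_S(T)$.

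Among these sets with $|S|\le2L$, select the one minimizing

$$
\max_{S'\supset S,\ |S'|\le3L}\operatorname{dist}\{\ell_S(T),\ell_{S'}(T)\}.
$$

For $S=\hat S_0\cup\bar T$, the criterion is at most $C\varepsilon$ by (12). The same bound therefore holds for the selected $S$. Taking $S'=S\cup\bar T$ shows that the selected list is within $C\varepsilon$ of the true list.

*Labels.* Choose $\hat T_0$ of size at most $L_0$ to maximize the smallest distance between two estimated signatures. The true signatures on $T_0$ are $\delta$-separated, so those on $\hat T_0$ are $\delta/2$-separated. For each pair of genes $g,j$, label the list for $\hat T_0\cup\{g,j\}$ by restricting it to $\hat T_0$ and matching each signature to the nearest one. For small $\varepsilon$, all these matches are correct. Reading off the weight of $(g,j)$ proves the theorem. ∎

### S6. Proof of Theorem 3.1.

We combine a one-step correction with the debiasing identity of Janková and van de Geer (2015). Apply Theorem 2.1 to the first $n$ cells with $\alpha=1/n$, so that $\varepsilon^2=\log(Gn)/n$. Condition on these cells, on the event of Section S3. Fix a type and omit its index.

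For genes $p,p'$, let $u$ and $\hat u$ be the true and fitted parameters on the set selected in Step 5. Write $\Sigma_{pp'}=\Psi(u)$ for the smooth formula used there. Let $\hat J$ be $DF(\hat u)$ restricted to $\mathcal V_n$. By Theorem 2.3, (11) and (12), $\|\hat J^+\|\le C$.

For cell $i$ of the second sample, let $Y_i$ be the version of $\hat F$ computed from that cell alone. Define

$$
W_{i,pp'}=\Psi(\hat u)+D\Psi(\hat u)\,\hat J^+\{Y_i-F(\hat u)\}.
$$

These variables are uniformly bounded. Recall that $u_*-\hat u\in\mathcal V_n$ and $\|u-u_*\|\le C/n\le C\varepsilon^2$. Taylor's formula gives $F(u)-F(\hat u)=\hat J(u_*-\hat u)+O(\varepsilon^2)$. Expanding $\Psi$ in the same way yields

$$
\mathbb EW_{i,pp'}=\Sigma_{pp'}+O(\varepsilon^2).
$$

Let $v_g$ be column $g$ of $\hat\Omega$ with only its $d+1$ largest entries in magnitude retained. Then $\|v_g\|_1\le M$. If a true nonzero entry is discarded, some true zero entry has an estimate at least as large in magnitude, so the discarded entry is $O(\varepsilon)$. Hence $\|v_g-\Omega e_g\|_2^2\le Cd\varepsilon^2$.

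Put

$$
\xi_i=e_j^\top v_g+e_g^\top v_j-v_g^\top W_iv_j .
$$

The $\xi_i$ are independent, identically distributed and uniformly bounded. Direct expansion gives

$$
\mathbb E\xi_i-\Omega_{gj}=-v_g^\top(\mathbb EW_i-\Sigma)v_j-(v_g-\Omega e_g)^\top\Sigma(v_j-\Omega e_j)=O(d\varepsilon^2)=o(n^{-1/2}). \tag{13}
$$

It remains to bound the variance from below. Add $\tau=n^{-1/2}$ to $\Omega_{gj}$ and $\Omega_{jg}$ in this type. Keep the other parameters, the curves and the first-sample estimates fixed. Every local parameter moves by $O(\tau)=O(\varepsilon)$, and its densities remain bounded. The derivation of (13) thus applies to the perturbed model, and the mean of $\xi_i$ changes by $\tau\{1+o(1)\}$.

The chi-squared divergence between the two laws of one cell is at most $C\tau^2$, since this is true for the complete data. The Cauchy–Schwarz inequality therefore gives $\operatorname{Var}(\xi_i)\ge c$.

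Let $\tilde\Omega_{gj}$ and $\hat s$ be the sample mean and standard deviation of the $\xi_i$. Uniform asymptotic normality follows from (13), the Berry–Esseen theorem and the consistency of $\hat s$. For a difference between two types, subtract their scores $\xi_i$, and perturb only one type in the variance argument. ∎

## REFERENCES

ALLMAN, E. S., MATIAS, C. and RHODES, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37** 3099–3132.

ANANDKUMAR, A., HSU, D., HUANG, F. and KAKADE, S. M. (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

BHATTACHARYYA, A., DASKALAKIS, C., GOULEAKIS, T. and WANG, Y. (2025). Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.

CAI, T., LIU, W. and LUO, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* **106** 594–607.

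DAI, H., NG, I., LUO, G., SPIRTES, P., STOJANOV, P. and ZHANG, K. (2024). Gene regulatory network inference in the presence of dropouts: A causal view. arXiv:2403.15500.

HAO, B., SUN, W. W., LIU, Y. and CHENG, G. (2018). Simultaneous clustering and estimation of heterogeneous graphical models. *J. Mach. Learn. Res.* **18** Paper No. 217.

HARDT, M. and PRICE, E. (2015). Tight bounds for learning a mixture of two Gaussians. In *Proc. 47th ACM Symposium on Theory of Computing* 753–760.

JANKOVÁ, J. and VAN DE GEER, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Stat.* **9** 1205–1229.

KRUSKAL, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18** 95–138.

LEE, J. H., MEHROTRA, A. and ZAMPETAKIS, M. (2024). Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. arXiv:2410.01656.

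LI, Y., MIAO, W., SHPITSER, I. and TCHETGEN TCHETGEN, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* **79** 3203–3214.

LIANG, K.-Y. and QIN, J. (2000). Regression analysis under non-standard situations: A pairwise pseudolikelihood approach. *J. R. Stat. Soc. Ser. B* **62** 773–786.

MIAO, W., DING, P. and GENG, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* **111** 1673–1683.

PEETRE, J. (1961). Another approach to elliptic boundary problems. *Comm. Pure Appl. Math.* **14** 711–731.

REN, Z., SUN, T., ZHANG, C.-H. and ZHOU, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43** 991–1026.

TAI, W. M. and ARAGAM, B. (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

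TANG, G., LITTLE, R. J. A. and RAGHUNATHAN, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* **90** 747–764.

WU, Q. and LUO, X. (2022). Estimating heterogeneous gene regulatory networks from zero-inflated single-cell expression data. *Ann. Appl. Stat.* **16** 2183–2200.

YANG, Z., NING, Y. and LIU, H. (2018). On semiparametric exponential family graphical models. *J. Mach. Learn. Res.* **19** Paper No. 57.
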